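\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\im}{\mathbf{i}}

\begin{document}
\title{On relationships between Chatterjee's correlation and rank U-statistics of growing order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang (2023) showed that Chatterjee's and Spearman's sample correlations are asymptotically independent when the two variables are independent and continuous. Spearman's correlation is a rank U-statistic of order three. In this paper, we determine how far the order can be raised under the same null hypothesis. We prove that every standardized rank U-statistic of order $k=o(\sqrt n)$, whatever its kernel, is asymptotically independent of Chatterjee's correlation in both directions. This range cannot be enlarged: the largest correlation between Chatterjee's statistic and a rank U-statistic of order $k$ is $\sqrt{1-e^{-k^2/n}}+O(n^{-1/2})$, uniformly in $k$. We construct an explicit extremal statistic which, for $k\sim c\sqrt n$, is asymptotically jointly normal with Chatterjee's statistic and attains this correlation in the limit. It follows that rank U-statistics can reproduce the standardized Chatterjee correlation in mean square if and only if their order grows faster than $\sqrt n$.
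\end{abstract}

\section{Introduction}
Most classical rank tests of independence look at a few observations at a time. Kendall's correlation compares pairs of observations, and Spearman's correlation can be computed from triples. Tests that also detect non-monotonic relations need slightly larger subsamples, of size four for the sign covariance $\tau^*$ \cite{BD} and size five for Hoeffding's $D$ \cite{Hoeffding}. All of these are rank U-statistics, also called linear pattern statistics. A recent account is given by Baringhaus \& Gr\"ubel (2026) \cite{BG}.

The correlation of Chatterjee (2021) is built differently, by comparing observations that are neighbors in the full sample \cite{chatterjee}. Consider $n\geq 3$ i.i.d.\ copies of a pair $(X,Y)$ with continuous margins. Sort them by their $X$ values, and write $Y_{(1)},\dots,Y_{(n)}$ for the corresponding $Y$ values and $R=(R_1,\dots,R_n)$ for the ranks of these values. Chatterjee's correlation is
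\[
\xi_n(X,Y)=1-\frac{3\sum_{i=1}^{n-1}|R_{i+1}-R_i|}{n^2-1}.
\]
Under independence, each of
\[
Z_n=\sqrt{5n/2}\,\xi_n(X,Y),\qquad Z_n'=\sqrt{5n/2}\,\xi_n(Y,X)
\]
is asymptotically standard normal. A \emph{rank U-statistic of order $k\le n$} is a statistic of the form
\[
T=\binom nk^{-1}\sum_{i_1<\dots<i_k}\psi\big(\mathrm{pat}(R_{i_1},\dots,R_{i_k})\big),
\]
where $\mathrm{pat}$ is the permutation of $[k]=\{1,\dots,k\}$ given by the relative order of its arguments. The kernel $\psi$ is any real function, and it may depend on $n$. We denote the linear space of these statistics by $\cU_{n,k}$.

Zhang (2023) proved that, under independence, $\xi_n(X,Y)$ and Spearman's correlation $S_n$ are uncorrelated and asymptotically independent \cite{Zhang}. This gives an analytical p-value for the combined test based on $\max\{\sqrt n|S_n|,Z_n\}$. Zhang (2024) extended the result to include $Z'_n$, and to Kendall's and the quadrant correlations in place of $S_n$ \cite{ZhangExt}. The extension must stop somewhere, because $\xi_n$ itself belongs to $\cU_{n,n}$. This leads to two questions.
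\begin{itemize}
\item[(1)] Up to which order are all rank U-statistics asymptotically independent of Chatterjee's correlation under the null hypothesis?
\item[(2)] Beyond that order, how strongly can the two be correlated?
\end{itemize}

We answer both. Neighbors in a random subsample of size $k$ are typically about $n/k$ ranks apart, which might suggest that independence persists for all $k=o(n)$. The true threshold is $\sqrt n$. Asymptotic independence holds for all centered statistics of bounded variance and order $o(\sqrt n)$ (Theorem 1). The maximal correlation at order $k$ is $\sqrt{1-e^{-k^2/n}}+O(n^{-1/2})$ (Theorem 2). For $k\sim c\sqrt n$, it is attained in the limit by an explicit, asymptotically normal statistic (Theorem 3).

Several other works are related. Cao \& Bickel (2020) and Shi et al.\ (2022) showed that $\xi_n$ has trivial power against various smooth contiguous alternatives \cite{CB,SDH}. Fang \& R\"ollin (2015) proved a joint normal approximation for descents and inversions, another pair made of a local and a global permutation statistic \cite{FR}. Janson et al.\ (2015) and Even-Zohar (2020) described the null fluctuations of all pattern counts of a fixed length \cite{JNZ,EZ}. For a fixed kernel, the conclusion of Theorem 1 is what these works lead one to expect. The difficulty here is that the order grows and the kernel is unrestricted, so that no limit theory for $T$ is available. The scale $\sqrt n$ comes from the behavior of polynomials near the end of a discrete interval. The same mechanism appears in the approximation of Boolean functions \cite{NS} and in the reconstruction of words from subwords \cite{KR}. To our knowledge, neither the threshold nor the correlation curve has been obtained before for Chatterjee's statistic.

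Section 2 proves asymptotic independence below the threshold. Section 3 finds the maximal correlation and the extremal case. Section 4 gives the consequences for combined tests, and Section 5 discusses limitations. One longer proof is placed in the Appendix.

\section{Asymptotic independence for orders below $\sqrt n$}
From now on, $X$ and $Y$ are independent and continuous. Then $U_i=F_Y(Y_{(i)})$, $i\in[n]$, are i.i.d.\ uniform on $[0,1]$ and have ranks $R_i$. We write $\|\cdot\|$ for the $L^2$ norm, $V$ for variance and $\im$ for the imaginary unit. The letter $C$ denotes absolute constants, and $C_M$ denotes constants that depend only on $M$.

We use three elementary properties of $\cU_{n,k}$. First, averaging a kernel over subsamples shows that $\cU_{n,k}\subset\cU_{n,k+1}$. Second, exchanging $X$ and $Y$ replaces every pattern by its inverse, so it preserves $\cU_{n,k}$. Third, the number of $k$-tuples of observations, repetitions allowed, that satisfy prescribed order relations in the two coordinates belongs to $\cU_{n,k}$. To see this, group the tuples by the set of observations they use. For example, $\sum_i iR_i$ counts the triples $(i,l,l')$ with $l\le i$ and $R_{l'}\le R_i$, so $S_n\in\cU_{n,3}$.

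We begin with a mean square version of the coupling of Angus (1995) \cite{angus}. Define
\[
h(u,v)=\sqrt{45/2}\,\Big\{\tfrac23-|u-v|-u(1-u)-v(1-v)\Big\}.
\]
This function is symmetric and satisfies $\int_0^1h(u,v)\,dv=0$, $\|h\|=1$ and $|h|\le4$. Hence the variables $h_{ij}=h(U_i,U_j)$, $i<j$, are centered and orthonormal. For $d\ge1$ let
\[
W_d=\frac1{\sqrt n}\sum_{i=1}^{n-d}h_{i,i+d},
\]
where an empty sum is zero.

\begin{Lem}
We have $\|Z_n-W_1\|\le C/\sqrt n$.
\end{Lem}
\begin{proof}
Write $\xi_n=\xi_n(X,Y)$. We use the known null moments \cite{ZhangSym}
\begin{equation}\label{var}
E[\xi_n]=0,\qquad V[\xi_n]=\frac{(n-2)(4n-7)}{10(n+1)(n-1)^2}.
\end{equation}
Let $b(r)=r(n+1-r)/\{(n+1)(n+2)\}$. The uniform order statistics are independent of $R$, and their first two moments give
\begin{equation}\label{hn}
E[h_{ij}\mid R]=\sqrt{45/2}\,\Big\{\frac23-\frac{|R_i-R_j|}{n+1}-b(R_i)-b(R_j)\Big\}.
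\end{equation}
Put $H=\sqrt{2n/5}\,W_1$, so that $E[H^2]=2(n-1)/5$. Since $\sum_r b(r)=n/6$, summing \eqref{hn} gives
\[
E[H\mid R]=(n-1)\xi_n+\beta,\qquad \beta=3b(R_1)+3b(R_n)-1.
\]
Therefore
\[
\|H-(n-1)\xi_n\|^2=\tfrac25(n-1)-(n-1)^2V[\xi_n]-2(n-1)E[\xi_n\beta].
\]
By \eqref{var}, the first two terms together are $O(1)$. Given $R_1$, each pair $(R_i,R_{i+1})$ with $i\ge2$ is a uniform pair of distinct elements of $[n]\setminus\{R_1\}$, with mean distance $n/3+O(1)$. Thus $E[\xi_n\mid R_1]=O(1/n)$ uniformly, and the same holds given $R_n$. It follows that $E[\xi_n\beta]=O(1/n)$. Hence $\|H-n\xi_n\|=O(1)$, and multiplying by $\sqrt{5/(2n)}$ proves the lemma.
\end{proof}

Every square integrable function $F$ of $U_1,\dots,U_n$ has an orthogonal Hoeffding decomposition
\[
F=\sum_{I\subset[n]}F_I(U_I).
\]
Here $U_I$ lists the variables $U_i$, $i\in I$, in increasing order of index, and $F_I\in L^2([0,1]^{|I|})$ integrates to zero in each argument. We say that $F$ has \emph{degree} at most $k$ if $F_I=0$ for $|I|>k$. Let $E_i$ denote integration over $U_i$, and put $\Delta_iF=F-E_iF$. Then
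\begin{equation}\label{ES}
\sum_{i=1}^n\|\Delta_iF\|^2=\sum_I|I|\,\|F_I\|^2.
\end{equation}
The \emph{gaps} of $I=\{i_1<\dots<i_m\}$ in $[n]$ are $g_j=i_{j+1}-i_j-1$ for $0\le j\le m$, where $i_0=0$ and $i_{m+1}=n+1$. The next lemma is a discrete form of the polynomial structure used in \cite{JNZ,EZ}.

\begin{Lem}
Every $T\in\cU_{n,k}$ has degree at most $k$. For $1\le m\le k$, the map $I\mapsto T_I$ on sets of size $m$ is a polynomial of total degree at most $k-m$ in the gaps of $I$, with coefficients in $L^2([0,1]^m)$.
\end{Lem}
\begin{proof}
We have $T=\sum_{|S|=k}f(U_S)$ for one bounded function $f$ on $[0,1]^k$. Let $f_A$, $A\subset[k]$, be the Hoeffding components of $f$. If $|A|=m$, its gaps $\alpha_0(A),\dots,\alpha_m(A)$ in $[k]$ sum to $k-m$. The component $f_A$ contributes to $T_I$ once for every $S\supset I$ in which $I$ occupies the positions $A$. Counting these sets gives
\[
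T_I=\sum_{|A|=m}f_A\prod_{j=0}^m\binom{g_j}{\alpha_j(A)}.\qedhere
\]
\end{proof}

Write $I\sim I'$ if one of these subsets of $[n]$ is obtained from the other by moving a single element to an adjacent vacant position. Define
\[
\cD(F)=\sum_{I\sim I'}\|F_I-F_{I'}\|^2,
\]
where the sum is over unordered pairs and each difference is taken in $L^2([0,1]^{|I|})$. Note that $\sqrt{\cD}$ is a seminorm. The following inequality shows that the components of a rank U-statistic vary slowly with $I$. Its proof uses the spectrum of a P\'olya urn chain (see \cite{KZ}), which we derive for completeness.

\begin{Lem}
For every $T\in\cU_{n,k}$, we have $\cD(T)\le(4k^2/n)\,V[T]$.
\end{Lem}
\begin{proof}
Fix a size $m$ with $1\le m\le\min(k,n-1)$, as other sizes contribute nothing to $\cD(T)$. Put $N=n-m$. The gaps identify the sets of size $m$ with
\[
\Omega_N=\{g\in\mathbb Z_{\ge0}^{m+1}:g_0+\dots+g_m=N\}.
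\]
Let $e_0,\dots,e_m$ be the unit vectors. The pairs $I\sim I'$ correspond one-to-one to the pairs $\{y+e_{j-1},y+e_j\}$ with $y\in\Omega_{N-1}$ and $j\in[m]$. Expand $T_I$ in an orthonormal basis of $L^2([0,1]^m)$. By Lemma 2, it suffices to show that every real polynomial $p$ of degree at most $k-m$ satisfies
\begin{equation}\label{markov}
\sum_{y\in\Omega_{N-1}}\sum_{j=1}^m\{p(y+e_{j-1})-p(y+e_j)\}^2\le\frac{4k^2}n\sum_{g\in\Omega_N}p(g)^2.
\end{equation}

Consider the following operator from functions on $\Omega_N$ to functions on $\Omega_{N-1}$, together with its adjoint for the counting measures:
\[
\mathsf Ap(y)=\sum_{j=0}^m(y_j+1)\,p(y+e_j),\qquad \mathsf A^*q(g)=\sum_{j=0}^mg_j\,q(g-e_j).
\]
Since $\sum_j(y_j+1)=n$ on $\Omega_{N-1}$, we have
\[
\mathsf Ap(y)=np(y)+\sum_j(y_j+1)\{p(y+e_j)-p(y)\}.
\]
For a monomial $p$ of degree $s$, the right side is $(n+s)p$ plus terms of lower degree. In the same way, $\mathsf A^*$ multiplies such a monomial by $N-s$, up to terms of lower degree. Thus the symmetric operator $\mathsf A^*\mathsf A$ preserves the polynomial functions of degree at most $k-m$ on $\Omega_N$, and it is triangular with respect to degree. Each of its eigenvalues on this space has the form
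\[
(n+s)(N-s)=nN-s(s+m)\ge nN-k^2,\qquad 0\le s\le k-m.
\]
With $\bar p=\mathsf Ap/n$, we obtain
\[
\sum_y\sum_{j=0}^m(y_j+1)\{p(y+e_j)-\bar p(y)\}^2
=N\sum_gp(g)^2-\frac1n\sum_y\{\mathsf Ap(y)\}^2\le\frac{k^2}n\sum_gp(g)^2.
\]
The left side of \eqref{markov} is at most $4\sum_y\sum_{j=0}^m\{p(y+e_j)-\bar p(y)\}^2$, and $y_j+1\ge1$. This proves \eqref{markov}.
\end{proof}

The last lemma says that low degree and slow variation together force approximate independence from $W_1$. It is proved in the Appendix.

\begin{Lem}
Let $\kappa\ge2$ be an integer with $\epsilon=\kappa^2/n\le1$. Suppose that a real function $F$ of $U_1,\dots,U_n$ has degree at most $\kappa$, $\|F\|\le M$ and $\cD(F)\le M^2\epsilon$. Then for $|t|\le M$,
\[
\big|E[e^{\im(F+tW_1)}]-e^{-t^2/2}E[e^{\im F}]\big|\le C_M\,\epsilon^{1/4}.
\]
\end{Lem}

We can now state the first main result.

\begin{Thm}
Let $X$ and $Y$ be independent and continuous. If $T\in\cU_{n,k}$ has mean zero and variance at most $M^2$, and $|t|,|t'|\le M$, then
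\[
\Big|E[e^{\im(T+tZ_n+t'Z_n')}]-e^{-(t^2+t'^2)/2}E[e^{\im T}]\Big|\le C_M\Big\{\Big(\frac{k^2}n\Big)^{1/4}+n^{-1/8}\Big\}.
\]
In particular, let $k_n=o(\sqrt n)$, and let $T_n$ be a vector of fixed dimension whose entries lie in $\cU_{n,k_n}$ and have mean zero and bounded variance. If $T_n\xrightarrow{d}T_\infty$, then
\[
(T_n,Z_n,Z_n')\xrightarrow{d}(T_\infty,\zeta,\zeta'),
\]
where $\zeta$ and $\zeta'$ are standard normal and $T_\infty,\zeta,\zeta'$ are mutually independent.
\end{Thm}
\begin{proof}
Put $\kappa=\max\{k,\lceil n^{1/4}\rceil\}$ and $\epsilon=\kappa^2/n$. We may assume $\epsilon\le1$, since otherwise the bound holds trivially for a large enough constant.

The statistic $\xi_n(Y,X)$ is computed from the sum of the absolute successive differences in the list $R^{-1}(1),\dots,R^{-1}(n)$. Changing $U_i$ moves the entry $i$ to another place in this list, which changes the sum by at most $2n$. Hence $|\Delta_iZ'_n|\le C/\sqrt n$. Let $Z''$ be the sum of the Hoeffding terms of $Z_n'$ with $|I|\le\kappa$. By \eqref{ES},
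\begin{equation}\label{trunc}
\|Z'_n-Z''\|\le C\kappa^{-1/2}\le Cn^{-1/8}\le C\epsilon^{1/4}.
\end{equation}

Let $\sigma_iF$ denote $F$ with $U_i$ and $U_{i+1}$ exchanged. This exchange swaps the entries $i$ and $i+1$ in the list, which changes the sum by at most 4. Hence $|Z'_n-\sigma_iZ'_n|\le Cn^{-3/2}$. If $I'$ arises from $I$ by moving $i$ to the vacant position $i+1$, then $(\sigma_iF)_I=F_{I'}$. Consequently,
\[
\cD(Z'')\le\cD(Z'_n)\le\sum_{i=1}^{n-1}\|Z'_n-\sigma_iZ_n'\|^2\le Cn^{-2}.
\]
Together with Lemmas 2 and 3, this shows that $F=T+t'Z''$ satisfies the conditions of Lemma 4, with $M$ replaced by $CM$. Using Lemma 1 and \eqref{trunc}, we get
\[
\big|E[e^{\im(T+tZ_n+t'Z_n')}]-e^{-t^2/2}E[e^{\im(T+t'Z'_n)}]\big|\le C_M\epsilon^{1/4}.
\]
Now exchange $X$ and $Y$, and apply this inequality with $(t',0)$ in place of $(t,t')$. This gives
\[
\big|E[e^{\im(T+t'Z'_n)}]-e^{-t'^2/2}E[e^{\im T}]\big|\le C_M\epsilon^{1/4}.
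\]
The two inequalities prove the first assertion. The second follows by taking for $T$ a linear combination of the entries of $T_n$ and using L\'evy's continuity theorem.
\end{proof}

\begin{Rem}
Theorem 1 requires no bound on the kernel, no assumption on its degeneracy, and no control of moments beyond the second. The limit $T_\infty$ need not be normal. The choice $T_n=\sqrt nS_n$ recovers Theorem 1 of \cite{Zhang} and Theorem 1 of \cite{ZhangExt}.
\end{Rem}

\section{Chatterjee's correlation and rank U-statistics -- how close can they be?}
We turn to the second question. For $2\le k\le n$, let
\[
\rho_{n,k}=\max\big\{\mathrm{Corr}[T,\xi_n(X,Y)]:T\in\cU_{n,k},\ V[T]>0\big\}.
\]
Although this is an optimization over $k!$ kernel values, it reduces to a problem about polynomials in one variable. For functions $p,q$ on $\{0,\dots,n-2\}$, define
\[
W[p]=\sum_{x=0}^{n-2}p(x)W_{x+1},\qquad
\langle p,q\rangle=E\big[W[p]\,W[q]\big]=\frac1n\sum_{x=0}^{n-2}(n-1-x)p(x)q(x).
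\]
Then $W_1=W[\delta]$, where $\delta$ is the indicator of $x=0$. Let $p_s$ be the orthogonal projection of $\delta$ onto the polynomials of degree at most $s$.

To compute $p_s$, put
\[
a_j=\prod_{l=1}^j\frac{n-1-l}{n-1+l}\quad(0\le j\le n-1),\qquad\text{so that}\qquad a_j-a_{j+1}=\frac{2j+2}{n+j}\,a_j.
\]
We need the Hahn polynomials with parameters $(0,1,n-2)$ (\cite{KLS}, Section 9.5),
\begin{equation}\label{hahn}
Q_j(x)=\sum_{l=0}^j\frac{(-1)^l}{l!}\binom xl\prod_{r=0}^{l-1}\frac{(j-r)(j+2+r)}{n-2-r},\qquad 0\le j\le n-2.
\end{equation}
They are orthogonal for $\langle\cdot,\cdot\rangle$, $Q_j$ has degree $j$, $Q_j(0)=1$, and
\begin{equation}\label{norm}
\sum_{x=0}^{n-2}(n-1-x)Q_j(x)^2=\frac{(n+j)!\,(n-2-j)!}{(2j+2)\{(n-2)!\}^2}=\frac{n-1}{a_j-a_{j+1}}.
\end{equation}
Finally, let $\gamma(y)=\sqrt{1-e^{-y^2}}$ for $y\ge0$, with $\gamma(\infty)=1$. Since $1-e^{-u}\ge ue^{-u}$, this function is 1-Lipschitz.

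\begin{Lem}
For $0\le s\le n-2$,
\[
p_s=\sum_{j=0}^s(a_j-a_{j+1})Q_j,\qquad \langle p_s,p_s\rangle=\Big(1-\frac1n\Big)(1-a_{s+1}).
\]
Moreover, $\|W[p_s]\|=\gamma(s/\sqrt n)+O(n^{-1/2})$, uniformly in $s$.
\end{Lem}
\begin{proof}
We have $\langle\delta,Q_j\rangle=(n-1)/n$, so \eqref{norm} gives the expansion of $p_s$. Its squared norm is $\langle p_s,\delta\rangle=(1-1/n)p_s(0)$, and the sum for $p_s(0)$ telescopes.

For the last assertion we may take $n$ large. The inequality $\log\frac{1+u}{1-u}\ge2u$ gives $a_j\le e^{-j^2/n}$. So for $j>n^{2/3}$, both $a_j$ and $e^{-j^2/n}$ are at most $e^{-n^{1/3}}$. For $j\le n^{2/3}$, Taylor expansion gives
\[
-\log a_j=\frac{j(j+1)}{n-1}\{1+O(j^2/n^2)\},
\]
and hence
\begin{equation}\label{aj}
\sqrt{-\log a_j}=j/\sqrt n+O(n^{-1/2}).
\end{equation}
In both ranges, $\sqrt{1-a_j}=\gamma(j/\sqrt n)+O(n^{-1/2})$. Take $j=s+1$ and use the Lipschitz property of $\gamma$.
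\end{proof}

\noindent\textbf{Extremal case}: For $4\le k\le n$, define
\begin{equation}\label{Tstar}
T^*_{n,k}=\sqrt{\frac{45}{2n}}\sum_{i<j}p_{k-4}(j-i-1)\Big\{\frac23-\frac{|R_i-R_j|}{n+1}-b(R_i)-b(R_j)\Big\}.
\end{equation}
Like the statistic of Lin \& Han (2023) \cite{LH}, it compares each observation with many others to its right, but here the weights are signed and polynomial. By \eqref{hn}, $T^*_{n,k}=E\big[W[p_{k-4}]\mid R\big]$, so it has mean zero.

We check that $T^*_{n,k}\in\cU_{n,k}$. A power $(j-i-1)^r$ with $r\le k-4$ counts $r$-tuples of observations positioned between $i$ and $j$. The factor $|R_i-R_j|$ counts the indices $l$ with $\min(R_i,R_j)<R_l\le\max(R_i,R_j)$. The factor $R_i(n+1-R_i)$ counts the pairs $(l,l')$ with $R_l\le R_i\le R_{l'}$. Thus \eqref{Tstar} is a linear combination of counts of tuples of length at most $2+(k-4)+2=k$, each defined by order relations.

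\begin{Thm}
If $X$ and $Y$ are independent and continuous, then for all $n\ge3$ and $2\le k\le n$,
\[
\Big|\rho_{n,k}-\sqrt{1-e^{-k^2/n}}\Big|\le\frac C{\sqrt n}.
\]
Consequently, uniformly in $k$,
\[
\min_{T\in\cU_{n,k}}E[(Z_n-T)^2]=e^{-k^2/n}+O(n^{-1/2}).
\]
\end{Thm}
\begin{proof}
For the upper bound, let $T\in\cU_{n,k}$ have mean zero and variance one. By Lemma 2, $E[Th_{ij}]=\iint h\,T_{\{i,j\}}$ is a polynomial of total degree at most $k-2$ in $i$ and $x=j-i-1$. Recall that $\sum_{i=1}^mi^r$ equals $m$ times a polynomial of degree $r$ in $m$. Summing over $1\le i\le n-1-x$, we find
\[
E[TW_{x+1}]=\frac{n-1-x}n\,q(x)
\]
for a polynomial $q$ of degree at most $k-2$. Thus $E\big[T\,W[p]\big]=\langle p,q\rangle$ for every $p$, and
\[
E[TW_1]=\langle\delta,q\rangle=\langle p_{k-2},q\rangle=E\big[T\,W[p_{k-2}]\big]\le\|W[p_{k-2}]\|.
\]
By \eqref{var}, $\|Z_n\|$ is positive and equals $1+O(1/n)$. Lemmas 1 and 5 now give $\rho_{n,k}\le\gamma(k/\sqrt n)+C/\sqrt n$.

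For the lower bound, note that $\rho_{n,k}\ge0$, which settles $k\le3$. For $k\ge4$, put $\widetilde W=W[p_{k-4}]$ and $\eta=\|Z_n-W_1\|$. Since $Z_n$ is a function of $R$ and $E[\widetilde WW_1]=\|\widetilde W\|^2$,
\[
E[T^*_{n,k}Z_n]=E[\widetilde WZ_n]\ge\|\widetilde W\|\,(\|\widetilde W\|-\eta),\qquad \|T^*_{n,k}\|\le\|\widetilde W\|.
\]
If $\|\widetilde W\|>\eta$, then $T^*_{n,k}$ is not constant, and Lemmas 1 and 5 give
\begin{equation}\label{lower}
\mathrm{Corr}[T^*_{n,k},Z_n]\ge\frac{\|\widetilde W\|-\eta}{\|Z_n\|}\ge\gamma(k/\sqrt n)-\frac C{\sqrt n}.
\end{equation}
If $\|\widetilde W\|\le\eta$, the same lemmas give $\gamma(k/\sqrt n)\le C/\sqrt n$, and $\rho_{n,k}\ge0$ suffices. Finally, the minimum in the theorem equals $\|Z_n\|^2(1-\rho_{n,k}^2)$.
\end{proof}

\begin{Rem}
Theorem 2 gives a lower bound on the order needed to imitate Chatterjee's correlation. There exist $T_n\in\cU_{n,k_n}$ with $\|T_n-Z_n\|\to0$ if and only if $k_n/\sqrt n\to\infty$. For a fixed mean squared error $\eta\in(0,1)$, the smallest sufficient order is $\{1+o(1)\}\sqrt{n\log(1/\eta)}$.
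\end{Rem}

The next theorem shows that the range in Theorem 1 cannot be enlarged, even for statistics that are asymptotically normal.

\begin{Thm}
Let $X$ and $Y$ be independent and continuous, and let $k_n\le n$ satisfy $k_n/\sqrt n\to c\in(0,\infty]$. Then
\[
\begin{bmatrix}T^*_{n,k_n}/\|T^*_{n,k_n}\|\\ Z_n\end{bmatrix}\xrightarrow{d}
N\left[\begin{pmatrix}0\\0\end{pmatrix},\begin{pmatrix}1&\sqrt{1-e^{-c^2}}\\ \sqrt{1-e^{-c^2}}&1\end{pmatrix}\right].
\]
\end{Thm}
\begin{proof}
If $c=\infty$, then \eqref{lower} shows that the difference of the two coordinates tends to zero in $L^2$, and the result follows. Suppose that $c<\infty$, and put $s=k_n-4$.

Let $\ell_x(y)=\sum_{l=0}^x\binom xl(-y)^l/l!$ be the Laguerre polynomials. They form an orthonormal basis of $L^2(e^{-y}dy)$ on $(0,\infty)$. Fix $x$. By \eqref{hahn} and \eqref{aj}, uniformly in $j\le s$,
\[
Q_j(x)=\ell_x(j^2/n)+o(1),\qquad a_j=e^{-j^2/n}+o(1).
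\]
The expansion in Lemma 5 is therefore a Riemann sum, and
\[
p_s(x)=\sum_{j=0}^s\frac{2j+2}{n+j}\,a_jQ_j(x)\longrightarrow\theta_x:=\int_0^{c^2}\ell_x(y)e^{-y}\,dy.
\]
By Parseval's identity and Lemma 5, $\sum_{x\ge0}\theta_x^2=1-e^{-c^2}=\lim_n\langle p_s,p_s\rangle$. Expanding the square, we obtain
\begin{equation}\label{tail}
\lim_{n\to\infty}\Big\|W[p_s]-\sum_{x<m}\theta_xW_{x+1}\Big\|^2=\sum_{x\ge m}\theta_x^2,
\end{equation}
and the right side tends to zero as $m\to\infty$.

Next, $\|W_d-E[W_d\mid R]\|\to0$ for each fixed $d$. For $d=1$ this follows from Lemma 1. For general $d$, reorder the indices by listing the residue classes modulo $d$ one after another. This preserves the law of $(U_1,\dots,U_n)$ and the $\sigma$-field of the ranks. It turns $W_1$ into $W_d$ plus $d-1$ terms, each bounded by $4/\sqrt n$, which proves the claim. Conditional expectation is a contraction in $L^2$, so \eqref{tail} now implies $\|T^*_{n,k_n}-W[p_s]\|\to0$. In particular, $\|T^*_{n,k_n}\|^2\to1-e^{-c^2}$.

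For fixed $m$, the vector $(W_1,\dots,W_m)$ converges to independent standard normal variables $(\zeta_1,\dots,\zeta_m)$. This follows from the central limit theorem for bounded stationary $m$-dependent sequences \cite{HR} and the Cram\'er--Wold device. With \eqref{tail} and Lemma 1, we conclude that
\[
(T^*_{n,k_n},Z_n)\xrightarrow{d}\Big(\sum_{x\ge0}\theta_x\zeta_{x+1},\ \zeta_1\Big).
\]
The first coordinate of the limit has variance $1-e^{-c^2}$, and the covariance is $\theta_0=1-e^{-c^2}$. Standardizing completes the proof.
\end{proof}

\section{Combined tests for independence}
Theorem 1 gives analytical p-values for a large family of combined tests. Let $k_n=o(\sqrt n)$. Suppose that $T_n\in\cU_{n,k_n}$ has null mean zero, bounded null variance, and a continuous limiting null distribution function $G$. By Theorem 1, the three p-values
\[
P_1=1-G(T_n),\qquad P_2=1-\Phi(Z_n),\qquad P_3=1-\Phi(Z'_n)
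\]
converge under independence to independent uniform variables, where $\Phi$ is the standard normal distribution function. Hence
\[
1-\{1-\min(P_1,P_2,P_3)\}^3
\]
is an asymptotically exact p-value. For instance, $T_n$ may be $n$ times the sample version of $\tau^*$ or of Hoeffding's $D$. These are degenerate U-statistics with null variance $O(n^{-2})$, and after multiplication by $n$ their limits are weighted sums of centered chi-squared variables \cite{SDH}.

If $G=\Phi$, we also obtain
\begin{equation}\label{pval}
P\big(\max\{|T_n|,Z_n\}>z\big)\to1-\Phi(z)\{2\Phi(z)-1\},\qquad z>0.
\end{equation}
This is the formula that \cite{Zhang} gives for $T_n=\sqrt nS_n$. It holds for all standardized, asymptotically standard normal sequences $T_n\in\cU_{n,k_n}$ \emph{if and only if} $k_n=o(\sqrt n)$.

To see the necessity, suppose that $k_n\ge2$ is not $o(\sqrt n)$. Then $k_n\ge\lceil c\sqrt n\rceil$ along a subsequence, for some $0<c<\infty$. Use the standardized $T^*_{n,\lceil c\sqrt n\rceil}$ along this subsequence, and the standardized Kendall correlation for other $n$. Let $\phi_r$ be the standard bivariate normal density with correlation $r$. By Plackett's identity \cite{Plackett}, the probability of $[-z,z]\times(-\infty,z]$ under $\phi_r$ has derivative $\phi_r(z,z)-\phi_r(-z,z)$ in $r$, which is positive for $0<r<1$. By Theorem 3, the left side of \eqref{pval} therefore converges along the subsequence to a value strictly below the right side, for every $z>0$.

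\section{Discussion and conclusions}
The asymptotic null independence of Chatterjee's and Spearman's correlations extends to all standardized rank U-statistics of order $o(\sqrt n)$, and to no larger range of orders. At order $c\sqrt n$, the best such statistic explains a fraction $1-e^{-c^2}$ of the limiting null variance of Chatterjee's correlation. Once $k/\sqrt n\to\infty$, Chatterjee's correlation is itself asymptotically equivalent, under the null hypothesis, to a rank U-statistic of order $k$.

Three limitations should be noted. First, Theorem 1 treats a fixed number of statistics scaled to have bounded variance. It makes no claim about arbitrary functions of all $k!$ pattern counts. Second, the threshold in Theorem 1 is sharp, but we do not claim that its rate of convergence is. Theorem 2 suggests that $(k^2/n)^{1/2}$ may be the right rate. Third, all results concern the null hypothesis with continuous margins. The corresponding questions under dependence, or in the presence of ties, are not addressed here.

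\section{Appendix: Proof of Lemma 4}
We derive a differential equation for a characteristic function, following Stein and Tikhomirov \cite{Tik}, with coordinatewise differences as in \cite{chatterjee.clt}. The additional device is to subtract from $W_1$ an average of $W_d$ over many lags. This changes $W_1$ very little, but it cancels the interaction with any slowly varying $F$.

\medskip\noindent\emph{Step 1: integration by parts.} For $d\ge1$ and a real function $K$ of degree at most $\kappa$, define
\[
\Gamma_dK=\frac1{\sqrt n}\sum_{i=1}^{n-d}h_{i,i+d}\,\Delta_iK,\qquad
B_dK=\frac1{\sqrt n}\sum_{i=1}^{n-d}E_iE_{i+d}[h_{i,i+d}K].
\]
We claim that
\begin{equation}\label{ibp}
\big|E[W_de^{\im K}]-\im E[(B_dK)e^{\im K}]\big|\le C\sqrt\epsilon\,(\|K\|+\|K\|^2).
\end{equation}
Write $j=i+d$. Since $E_ih_{ij}=0$, we have $E[h_{ij}e^{\im E_iK}]=0$. Also,
\[
\big|e^{\im E_iK}-e^{\im K}(1-\im\Delta_iK)\big|\le\tfrac12(\Delta_iK)^2.
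\]
Multiply by $h_{ij}$, take expectations and sum over $i$. Using $|h|\le4$ and \eqref{ES}, we get
\begin{equation}\label{taylor}
\big|E[W_de^{\im K}]-\im E[(\Gamma_dK)e^{\im K}]\big|\le\frac2{\sqrt n}\sum_i\|\Delta_iK\|^2\le2\sqrt\epsilon\,\|K\|^2.
\end{equation}

To compare $\Gamma_dK$ with $B_dK$, we use the following fact. If $G_1,\dots,G_n$ have degree at most $r$ and $E_iG_i=0$ for each $i$, then
\begin{equation}\label{div}
\Big\|\sum_iG_i\Big\|^2=\sum_I\Big\|\sum_{i\in I}(G_i)_I\Big\|^2\le r\sum_i\|G_i\|^2.
\end{equation}
The function $A_i=h_{ij}\Delta_iK$ has degree at most $\kappa+2$, and
\[
A_i=E_iE_jA_i+\Delta_iA_i+\Delta_jE_iA_i.
\]
The first term equals $E_iE_j[h_{ij}K]$, because $E_i[h_{ij}E_iK]=0$. Apply \eqref{div} to the sum of the second terms, indexed by $i$, and to the sum of the third terms, indexed by $j$. Since $\sum_i\|A_i\|^2\le16\kappa\|K\|^2$, this gives
\[
\|\Gamma_dK-B_dK\|\le\frac{8\sqrt{\kappa(\kappa+2)}}{\sqrt n}\|K\|\le C\sqrt\epsilon\,\|K\|.
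\]
Together with \eqref{taylor}, this proves \eqref{ibp}.

\medskip\noindent\emph{Step 2: changing the lag.} We claim that for $d\ge2$,
\begin{equation}\label{lag}
\|B_1F-B_dF\|^2\le2d\,\cD(F)+16\,d\,\epsilon\|F\|^2.
\end{equation}
For $J\subset[n]$ and $i<j$ in $[n]\setminus J$, put
\[
\tau_J(i,j)=E_iE_j\big[h_{ij}\,F_{J\cup\{i,j\}}(U_{J\cup\{i,j\}})\big],
\]
and set $\tau_J(i,j)=0$ for all other pairs $(i,j)$. This is a function of $U_J$ that integrates to zero in each argument. It vanishes when $|J|>\kappa-2$. Since $\|h\|=1$, the Cauchy--Schwarz inequality gives $\|\tau_J(i,j)\|\le\|F_{J\cup\{i,j\}}\|$.

A component of $F$ whose index set omits $i$ or $j$ contributes zero to $E_iE_j[h_{ij}F]$. Hence $E_iE_j[h_{ij}F]=\sum_J\tau_J(i,j)$, and orthogonality gives
\begin{equation}\label{split}
\|B_1F-B_dF\|^2=\frac1n\sum_{|J|\le\kappa-2}\Big\|\sum_{i=1}^n\{\tau_J(i,i+1)-\tau_J(i,i+d)\}\Big\|^2.
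\end{equation}
Call $i$ \emph{good} for $J$ if $i+d\le n$ and $J\cap[i,i+d]=\emptyset$, and \emph{bad} otherwise. We bound the right side of \eqref{split} with the inner sum restricted to each kind of index.

There are at most $d+(d+1)|J|\le2d\kappa$ bad indices. For a fixed lag $s$, a set of size at most $\kappa$ can be written as a disjoint union $J\cup\{i,i+s\}$ in at most $\kappa$ ways. Thus $\sum_J\sum_i\|\tau_J(i,i+s)\|^2\le\kappa\|F\|^2$. By Cauchy--Schwarz, the expression restricted to bad indices is at most
\[
\frac{2d\kappa}n\cdot4\kappa\|F\|^2=8d\epsilon\|F\|^2.
\]

If $i$ is good, then $i$ and $i+s$ occupy the same two consecutive positions in the increasing list of $J\cup\{i,i+s\}$ for all $1\le s\le d$. So $\tau_J(i,i+1)-\tau_J(i,i+d)$ is obtained by integrating $h$ against $F_{J\cup\{i,i+1\}}-F_{J\cup\{i,i+d\}}$ in these two arguments. Therefore
\[
\|\tau_J(i,i+1)-\tau_J(i,i+d)\|^2\le d\sum_{s=1}^{d-1}\|F_{J\cup\{i,i+s\}}-F_{J\cup\{i,i+s+1\}}\|^2.
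\]
As $J$, the good index $i$, and $s$ vary, each pair $I\sim I'$ occurs at most once on the right. Indeed, the pair determines the element that moves, $i$ is its predecessor in the set, and $J$ is the rest. There are at most $n$ good indices, so by Cauchy--Schwarz the expression restricted to them is at most $d\,\cD(F)$. Combining the two parts through $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ proves \eqref{lag}.

\medskip\noindent\emph{Step 3: the differential equation.} Let $L=\lceil\epsilon^{-1/2}\rceil$ and define
\[
\overline W=W_1-\frac1L\sum_{d=2}^{L+1}W_d,\qquad \overline B=B_1-\frac1L\sum_{d=2}^{L+1}B_d.
\]
The $W_d$ are orthogonal and have norm at most one, so
\begin{equation}\label{close}
\|\overline W-W_1\|\le L^{-1/2}\le\epsilon^{1/4}.
\end{equation}
Since $\overline BF$ is the average of $B_1F-B_dF$ over $2\le d\le L+1$, inequality \eqref{lag} gives
\[
\|\overline BF\|\le CM\sqrt{L\epsilon}\le CM\epsilon^{1/4}.
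\]
Moreover, $E_iE_j[h_{ij}h_{i'j'}]$ equals one if $\{i',j'\}=\{i,j\}$ and zero otherwise. Hence $\overline B\,\overline W$ is the constant $\|\overline W\|^2$, and this equals $1+O(1/n+1/L)=1+O(\sqrt\epsilon)$.

Put $\varphi(t)=E[e^{\im(F+t\overline W)}]$. For $|t|\le M$, the function $K=F+t\overline W$ has degree at most $\kappa$ and norm at most $3M$. Apply \eqref{ibp} to each lag in $\overline W$, noting that the absolute values of the coefficients sum to 2. With error terms whose constants depend only on $M$, we obtain
\[
\varphi'(t)=\im E[\overline We^{\im K}]
=-E\big[(\overline BF+t\,\overline B\,\overline W)e^{\im K}\big]+O(\sqrt\epsilon)
=-t\varphi(t)+O(\epsilon^{1/4}).
\]
Multiplying by $e^{t^2/2}$ and integrating from zero gives $|\varphi(t)-e^{-t^2/2}\varphi(0)|\le C_M\epsilon^{1/4}$. By \eqref{close}, replacing $\overline W$ with $W_1$ changes $\varphi(t)$ by at most $M\epsilon^{1/4}$. This proves Lemma 4. \qed

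\end{document}
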